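# An Arcsine Law for Learning Smooth Posteriors and Predictive Distributions with Unequal and Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ normal estimates, each with a sample variance on $k$ degrees of freedom. Their means and variances follow an unknown joint prior and may be dependent. We determine how accurately two distributions can be learned. One is the predictive distribution of a replication, under an arbitrary prior. The other is the posterior of the mean, when the prior has a Gaussian component whose variance is proportional to the sampling variance. Each problem has an explicit index $\rho\in(0,1)$. For every fixed $k\ge1$, the minimax total variation error at a given observation, weighted by its marginal density, is $n^{-\arcsin(\rho)/\pi}$ up to logarithms. The same exponent governs the average error over priors with exponential tails. If the latent locations are independent of the variances, the pointwise rate improves to the known-variance rate $n^{-\rho/2}$. We also find the exponent for all $k=n^{o(1)}$. Under dependence it tends to $\rho/2$ if and only if $k/\log n\to\infty$. The rates are attained by explicit $f$-modeling estimators.

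## 1 Introduction

Since Robbins (1956), empirical Bayes theory has asked how much of a Bayesian analysis can be recovered when the prior must be learned from parallel problems. For normal observations with known variance, much is understood. Tweedie's formula expresses the posterior mean through the marginal density (Efron, 2011), and that mean can be learned at a nearly parametric rate (Jiang and Zhang, 2009). The posterior distribution is harder, because it requires deconvolution (Carroll and Hall, 1988; Fan, 1991). Xie (2026) proves logarithmic minimax rates for posterior quantiles over Sobolev classes. Kim and Sen (2026) obtain polynomial rates, with optimal exponents, for the whole posterior when the prior has a Gaussian component.

In practice the variances are usually estimated, and the data follow
$$
x_i\mid\theta_i,\sigma_i^2\sim N(\theta_i,\sigma_i^2),\qquad s_i^2\mid\sigma_i^2\sim\sigma_i^2\chi_k^2/k .
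$$
Gu and Koenker (2017) fit nonparametric priors in this model, and Banerjee et al. (2020) give a Tweedie formula for precision-weighted loss. Ho (2025) proves nearly parametric regret for posterior means under arbitrary dependence between $\theta_i$ and $\sigma_i^2$, assuming light tails, variances bounded below and $k\ge5$. McIntyre and Stefanski (2011) construct deconvolution density estimators from such data.

Zhao and Sugasawa (2026) take up the full posterior. They express a posterior moment generating function through the marginal density of $(x_i,s_i^2)$, and invert it numerically to obtain intervals and tests. This is $f$-modeling in the sense of Efron (2014), since no prior is estimated. They leave the statistical theory of the inversion open. In particular, one would like to know whether unknown variances are nearly free for posterior distributions, as they are for posterior means.

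We show that they are not. We study the posterior of $\theta$ under Gaussian-smoothed priors, and the predictive distribution of a replication under arbitrary priors. Both problems are described by an index $\rho\in(0,1)$, defined in (2.2). For fixed $k$, the density-weighted minimax error at a given $(x,s^2)$ is, up to logarithms,
$$
n^{-\arcsin(\rho)/\pi}\quad\text{under arbitrary dependence},\qquad n^{-\rho/2}\quad\text{under independence}.
$$
For a replication of the same size as the original study, these rates are $n^{-1/6}$ and $n^{-1/4}$. The first exponent is the same for every fixed $k$. When $k=n^{o(1)}$ grows, it moves to the second along an explicit curve in $k/\log n$.

The upper and lower bounds under dependence both come from a singular value decomposition of the normal location-scale mixture operator. It gives an absolutely convergent formula for the target density in terms of the marginal distribution, and truncating that formula gives a rate-optimal estimator. We know of no earlier polynomial minimax rate for a posterior distribution in this model.

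Several ingredients are borrowed. The smoothed priors are an unknown-variance version of those of Kim and Sen (2026). The decomposition uses the classical index Whittaker transform (Wimp, 1964). The lower bound perturbs a conjugate prior along a singular function, as Polyanskiy and Wu (2021) do for regret. The main new estimate is Lemma 3.3, which finds the exact exponential size of the target's coefficients, uniformly in $k$.

Section 2 gives the model and the minimax theorems. Section 3 derives the inversion formula. Section 4 constructs the estimator and applies it to intervals and tests. Section 5 concludes. Proofs are in the Supplementary Material that follows.

## 2 Model and Minimax Rates with Unequal and Unknown Variances

Let $k\ge1$ be an integer. Independently for $i=1,\dots,n$, let
$$
(\theta_i,\sigma_i^2)\sim G,\qquad x_i\sim N(\theta_i,\sigma_i^2),\qquad s_i^2\sim\sigma_i^2\chi_k^2/k, \tag{2.1}
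$$
with $x_i$ and $s_i^2$ conditionally independent. Write $f_G$ for the marginal density of $(x_i,s_i^2)$ and $\mathcal D$ for the sample. Inference concerns a further unit, written without a subscript. To treat a unit in the sample, one leaves it out of $\mathcal D$.

Fix $\tau\ge0$, and let $y\sim N(\theta,\tau\sigma^2)$ be conditionally independent of $(x,s^2)$. The target is the conditional law $\pi_G=\pi_G(\cdot\mid x,s^2)$ of $y$.

For $c\ge0$, let $\mathcal G_c$ consist of the priors of the form
$$
\theta\mid\xi,\sigma\sim N(\xi,c\sigma^2),\qquad(\xi,\sigma)\sim H,
$$
where $H$ is any distribution on $\mathbb R\times(0,\infty)$. Throughout we assume $c+\tau>0$, so that
$$
\rho=1-\frac1{(1+c)(1+\tau)}\in(0,1). \tag{2.2}
$$
There are two main cases.

* **Posterior of the mean** ($\tau=0$, $c>0$). Here $y=\theta$ and $\rho=c/(1+c)$. The class contains all mixtures of normal-inverse-gamma priors whose components have $\operatorname{Var}(\theta\mid\sigma)\ge c\sigma^2$.
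* **Prediction of a replication** ($c=0$, $\tau>0$). The prior is unrestricted. If $x$ averages $N$ replicates and $y$ averages $N'$ new ones, then $\rho=N/(N+N')$.

Let $\mathcal G_c^\perp$ be the subclass in which $\xi$ and $\sigma$ are independent. Let $\mathcal G_c(M)$ be the subclass with $\int\exp(|\xi|+\sigma+1/\sigma)\,dH\le M$.

Let $d$ be either total variation distance or Kolmogorov distance. The pointwise and average minimax risks are
$$
R_n(\mathcal G)=\inf_{\hat\pi}\sup_{G\in\mathcal G}\ s^3f_G(x,s^2)\,\mathbb E\,d(\hat\pi,\pi_G),\qquad
\bar R_n(\mathcal G)=\inf_{\hat\pi}\sup_{G\in\mathcal G}\ \mathbb E\iint d(\hat\pi,\pi_G)\,f_G\,dx\,ds^2 .
$$
The weight $s^3f_G$ discounts points near which there are few data. It is invariant under changes of location and scale, so $R_n(\mathcal G_c)$ and $R_n(\mathcal G_c^\perp)$ do not depend on $(x,s^2)$.

Put $a=k/2$ and $L=\log n$. For $0<r\le1$ define
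$$
I_r(\lambda)=\int_0^\lambda\arcsin\frac{r\ell}{\sqrt{a^2+\ell^2}}\,d\ell .
$$
Let $\Lambda$ solve $I_1(\Lambda)=L/2$, and set
$$
\alpha=\frac{I_\rho(\Lambda)}{I_1(\Lambda)},\qquad\varepsilon_n=e^{-I_\rho(\Lambda)}=n^{-\alpha/2}. \tag{2.3}
$$
We write $X\lesssim Y$ if $X\le(kL)^CY$ for all large $n$, with $C$ depending only on $c$, $\tau$ and, where relevant, $M$.

**Theorem 2.1.** *Assume model (2.1), with $c+\tau>0$ and $\log k=o(\log n)$. For either choice of $d$:*

1. $\varepsilon_n\lesssim R_n(\mathcal G_c)\lesssim\varepsilon_n$.
2. *For every $M>e^2$, $\ \bar R_n(\mathcal G_c(M))=n^{-\alpha/2+o(1)}$.*
3. *For every $M>e^2$ and $\delta>0$ there is a constant $K$ with the following property. The average minimax risk over the priors in $\mathcal G_c(M)$ with $1/K\le\sigma\le K$ is at least $n^{-\alpha/2-\delta}$ for large $n$.*

To read the exponent, put $\vartheta=\arctan(\ell/a)$. The integrands of $I_\rho$ and $I_1$ are $\arcsin(\rho\sin\vartheta)$ and $\vartheta$. The first is strictly concave on $[0,\pi/2]$, so their ratio decreases from $\rho$ to $(2/\pi)\arcsin\rho$. Also $\Lambda/a$ is a decreasing function of $k/L$. Hence $\alpha$ is a strictly increasing function of $k/\log n$, and
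$$
\alpha\to\frac2\pi\arcsin\rho\quad\text{as }\frac{k}{\log n}\to0,\qquad\alpha\to\rho\quad\text{as }\frac{k}{\log n}\to\infty .
$$
For fixed $k$ we have $I_r(\lambda)=\lambda\arcsin r+O(\log\lambda)$. Thus $\varepsilon_n$ equals $n^{-\arcsin(\rho)/\pi}$ up to logarithms. For $\rho=1/2$, the value of $\alpha$ rises from $1/3$ to $1/2$, and is about $0.46$ at $k=\log n$.

Part 3 shows that the slower rate is not caused by variances tending to zero or infinity. The next theorem identifies dependence as the cause.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1,*
$$
n^{-\rho/2}\lesssim R_n(\mathcal G_c^\perp)\lesssim n^{-\rho/2}.
$$
*The lower bound holds at $s=\sigma$ even when $\sigma$ is a known constant.*

## 3 An Inversion Formula for Unknown and Unequal Variances

### 3.1 The posterior as a reweighted Student density

Let $\varphi_\zeta$ be the $N(0,\zeta)$ density, and let $\gamma_j(t)=t^je^{-t}/\Gamma(j)$. Put
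$$
\zeta=(1+c)\sigma^2,\quad v=\frac{(1+c)ks^2}{2},\quad z=x+\frac{y-x}{1+\tau},\quad w=v+\frac{(1+c)(y-x)^2}{2(1+\tau)} .
$$
Define $v_i$ from $s_i^2$ in the same way. We regard $H$ as the law of $(\xi,\zeta)$, and set
$$
F(x,v)=\int\varphi_\zeta(x-\xi)\gamma_a(v/\zeta)\,dH,\qquad Q(z,w)=\int\varphi_{\rho\zeta}(z-\xi)\gamma_{a+1/2}(w/\zeta)\,dH .
$$
Then $F=s^2f_G$ is the density of $(x,v)$ with respect to $dx\,dv/v$. Let $t_k(y)$ be the Student density with $k$ degrees of freedom, center $x$ and scale $s\sqrt{1+\tau}$.

**Proposition 3.1.** *For $G\in\mathcal G_c$,*
$$
J(y):=F(x,v)\,\pi_G(y\mid x,s^2)=t_k(y)\,Q(z,w).
$$

It therefore suffices to recover $Q$ from $F$.

### 3.2 Singular functions of the mixture operator

Let $W$ denote the Whittaker function and $K$ the modified Bessel function. For $\lambda>0$ define the real functions
$$
\psi_\lambda(t)=\frac{|\Gamma(a+i\lambda)|}{2|\Gamma(2i\lambda)|}\frac{W_{1/2-a,\,i\lambda}(2t)}{\sqrt{2t}},\qquad
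\kappa_\lambda(b)=\frac{K_{2i\lambda}(\sqrt{8b})}{|\Gamma(2i\lambda)|},\qquad
\mu(\lambda)=\frac{|\Gamma(a+i\lambda)|}{\Gamma(a)} .
$$
We use the Plancherel theorem for the index Whittaker transform (Wimp, 1964; Sousa, Guerra and Yakubovich, 2019). In our normalization, it says that $g\mapsto\hat g(\lambda)=\int_0^\infty g\psi_\lambda\,dt/t$ extends to an isometry from $L^2(dt/t)$ onto $L^2((0,\infty),(2/\pi)d\lambda)$, with inverse
$$
g=\frac2\pi\int_0^\infty\hat g(\lambda)\psi_\lambda\,d\lambda . \tag{3.1}
$$

**Lemma 3.2.** *For all $a\ge1/2$ and $\lambda>0$,*
$$
\int_0^\infty e^{-t}\gamma_a(b/t)\kappa_\lambda(b)\frac{db}b=\mu(\lambda)\psi_\lambda(t),\qquad
\int_0^\infty e^{-t}\gamma_a(b/t)\psi_\lambda(t)\frac{dt}t=\mu(\lambda)\kappa_\lambda(b). \tag{3.2}
$$
*Moreover $|\psi_\lambda|\le2+\lambda$, $\ |\kappa_\lambda|\le2+\lambda$, and*
$$
(1+2\lambda)^{-1}e^{-I_1(\lambda)}\le\mu(\lambda)\le e^{-I_1(\lambda)} .
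$$

At frequency $u$ in $x$, the kernel in (3.2) is the sampling kernel, with $t=\zeta u^2/2$ and $b=vu^2/2$. Its singular values $\mu(\lambda)$ do not depend on $u$. The corresponding coefficients of $Q$ are
$$
A(b,\lambda)=\int_0^\infty e^{-\rho t}\gamma_{a+1/2}(b/t)\psi_\lambda(t)\frac{dt}t .
$$

**Lemma 3.3.** *There is a constant $C$, uniform over $a\ge1/2$ and over $\rho$ in compact subsets of $(0,1)$, with the following properties.*

1. *For all $b,\lambda>0$ and $0<p\le2$,*
$$
|A(b,\lambda)|+|b\,\partial_bA(b,\lambda)|\le C(1+\lambda)^Cp^{-5}b^{-p}e^{-I_\rho(\lambda)} .
$$
2. *For each $\lambda\ge2$ there is $b_0\in(0,\lambda^C]$ such that*
$$
A(b,\lambda)\ge\lambda^{-C}e^{-I_\rho(\lambda)}\qquad\text{whenever }|b/b_0-1|\le\lambda^{-C}.
$$

Thus the $\lambda$th component of the prior is damped by $e^{-I_1(\lambda)}$ in the data and by $e^{-I_\rho(\lambda)}$ in the target. The data resolve components up to $\Lambda$, which explains (2.3).

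### 3.3 The formula

Define a transform of the marginal distribution by
$$
T_G(z,u,\lambda)=\mathbb E\big[\cos\{u(z-x_1)\}\,\kappa_\lambda(v_1u^2/2)\big].
$$

**Theorem 3.4.** *For every $G\in\mathcal G_c$,*
$$
Q(z,w)=\frac2{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{A(wu^2/2,\lambda)}{\mu(\lambda)}\,T_G(z,u,\lambda)\,du\,d\lambda, \tag{3.3}
$$
*and the integral converges absolutely.*

## 4 Posterior Distribution Estimation

### 4.1 The estimator and its risk

Define $\hat Q$ by replacing $T_G$ in (3.3) with its sample average and restricting the integral to $\lambda\le\Lambda$. Put
$$
\hat J(y)=t_k(y)\hat Q(z,w),\qquad\hat\pi=\hat J_+\Big/\int\hat J_+\,dy,
$$
with $\hat\pi=t_k$ if the denominator is zero.

For the average risk we use a trimmed version $\tilde Q$. It also restricts the integral to $u\le L^2$, and it is set to zero outside
$$
\mathcal B=\{|z|\le L^2,\ n^{-3}\le w\le n^3\}.
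$$
Define $\tilde J$ and $\tilde\pi$ from $\tilde Q$ as above.

**Theorem 4.1.** *Assume $c+\tau>0$ and $1\le k\le n$. The following bounds are uniform in the priors and in $(x,s^2)$.*

1. *For $G\in\mathcal G_c$, we have $s^3f_G\,d_{\rm TV}(\hat\pi,\pi_G)\le s\|\hat J-J\|_1$. The right side is $\lesssim\varepsilon_n$, both in expectation and with probability at least $1-n^{-2}$.*
2. *For $G\in\mathcal G_c(M)$, $\ \mathbb E\iint d_{\rm TV}(\tilde\pi,\pi_G)f_G\,dx\,ds^2\lesssim\varepsilon_n$.*
3. *For $G,G'\in\mathcal G_c$, $\ s^3f_G\,d_{\rm TV}(\pi_{G'},\pi_G)\lesssim\varepsilon_n\big(1+\sqrt n\,\|f_{G'}-f_G\|_1\big)$.*

Part 3 covers $g$-modeling. Any fitted prior in $\mathcal G_c$ whose marginal has $L^1$ error $\lesssim n^{-1/2}$ also attains the rate $\varepsilon_n$.

**Remark 4.2 (Unknown $c$).** Suppose we know only that $c\in[c_0,c_1]$, where $c_0+\tau>0$. The method of Lepski (1990) retains the pointwise rate.

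On the grid $c'=c_0+j/L\le c_1$, let $e(c')=(kL)^C\varepsilon_n(c')$ be the high-probability bound in part 1, whose constant is uniform over this range. Choose the largest grid point $\hat c$ such that $s\|\hat J_{\hat c}-\hat J_{c'}\|_1\le2e(c')$ for all grid points $c'\le\hat c$.

Both $\mathcal G_{c'}$ and $e(c')$ decrease with $c'$. So with probability $1-O(L/n^2)$, the largest grid point $c^-\le c$ qualifies, and then $s\|\hat J_{\hat c}-J\|_1\le3e(c^-)$. This is $\lesssim\varepsilon_n(c)$ by (S.3). On the remaining event the weighted loss is $O(k)$ by (S.4).

### 4.2 Empirical Bayes confidence intervals

Let $\widehat{\rm CI}$ be the equal-tailed interval of $\hat\pi$ at level $1-\alpha_0$. Since $\hat\pi$ has a density,
$$
\big|\mathbb P(y\in\widehat{\rm CI}\mid x,s^2,\mathcal D)-(1-\alpha_0)\big|\le d_{\rm TV}(\hat\pi,\pi_G).
$$
For every $G\in\mathcal G_c$, the expected error in conditional coverage is therefore $\lesssim\varepsilon_n/\{s^3f_G(x,s^2)\}$. With $\tau=0$ and $c>0$, this is an interval for $\theta$. With $c=0$ and $\tau>0$, it is a prediction interval that needs no assumption on the prior.

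### 4.3 Multiple hypothesis testing

Let $\tau=0$, $c>0$ and $G\in\mathcal G_c(M)$. Consider the null hypotheses $\theta_i\in\Theta_0$ for a Borel set $\Theta_0$. Estimate their posterior probabilities by $\tilde\pi_i(\Theta_0)$, where $\tilde\pi_i$ is the leave-one-out estimate at $(x_i,s_i^2)$.

Suppose the rejection set is either empty, or has at least $n_0$ elements with average estimated null probability at most $\alpha_0$. Conditioning on the sample gives
$$
{\rm FDR}-\alpha_0\le\frac1{n_0}\sum_{i=1}^n\mathbb E\,d_{\rm TV}\{\tilde\pi_i,\pi_G(\cdot\mid x_i,s_i^2)\}\lesssim\frac n{n_0}\,\varepsilon_n .
$$

## 5 Concluding Remarks

For Gaussian-smoothed posteriors and for replications, $f$-modeling recovers the whole distribution at the minimax rate, up to powers of $k\log n$. Arbitrary dependence between location and variance costs a power of $n$, unless $k$ is large compared with $\log n$.

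The results assume normal errors and a common $k$. They do not cover $c=\tau=0$, and they do not identify the logarithmic factors. We have not studied the numerical evaluation of (3.3) or the estimator's performance at moderate $n$.

## Supplementary Material

The constant $C$ may change from line to line. We first record four elementary facts.

Since $\sqrt{a^2+\lambda^2}-a\le I_1(\lambda)\le\pi\lambda/2$,
$$
L/\pi\le\Lambda\le a+L/2. \tag{S.1}
$$
For $r\in\{\rho,1\}$, the function $I_r$ is convex, $I_r(0)=0$, and $I_r(\Lambda)\ge1$ for large $n$. Hence $I_r(\lambda)\ge I_r(\Lambda)+\lambda/\Lambda-1$ for $\lambda\ge\Lambda$, and
$$
\int_\Lambda^\infty(1+\lambda)^Ce^{-I_r(\lambda)}d\lambda\lesssim e^{-I_r(\Lambda)}. \tag{S.2}
$$
Since $\partial_r\arcsin(r\sin\vartheta)\le\vartheta/\sqrt{1-r^2}$, for $r\le r'$ in a compact subset of $(0,1)$,
$$
0\le I_{r'}(\Lambda)-I_r(\Lambda)\le C(r'-r)L. \tag{S.3}
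$$
Finally, Stirling's formula gives, for $j\ge1$,
$$
\gamma_j\le C\sqrt j,\qquad\gamma_j(t)\ge1/C\ \text{ if }|t-j|\le3/4,\qquad F(x,v)\le Ck/\sqrt v. \tag{S.4}
$$

### S.1 Proof of Proposition 3.1

Given $(\xi,\sigma)$, the variables $z$ and $y-x$ are jointly normal and uncorrelated. Their laws are $N(\xi,\rho\zeta)$ and $N(0,(1+\tau)\sigma^2)$, and both are independent of $v$. The map $(x,y)\mapsto(z,y-x)$ has Jacobian one. Direct multiplication gives
$$
\varphi_{(1+\tau)\sigma^2}(y-x)\,\gamma_a(v/\zeta)=t_k(y)\,\gamma_{a+1/2}(w/\zeta).
$$
The conditional density of $(x,v,y)$ with respect to $dx\,dy\,dv/v$ is therefore
$$
t_k(y)\,\varphi_{\rho\zeta}(z-\xi)\,\gamma_{a+1/2}(w/\zeta). \tag{S.5}
$$
Integrate over $H$. ∎

### S.2 Proof of Lemma 3.2

We use three classical integrals from Gradshteyn and Ryzhik (2007): 6.643.3, 7.621.3 (after Pfaff's transformation) and 6.561.16. For $\operatorname{Re}\omega>0$ and $0<r\le1$, they read
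$$
\int_0^\infty X^{a-1}e^{-X}K_{2i\lambda}(\sqrt{8tX})\,dX=\tfrac12|\Gamma(a+i\lambda)|^2\,e^t\,\frac{W_{1/2-a,i\lambda}(2t)}{\sqrt{2t}},
$$
$$
\int_0^\infty e^{-rt}(2t)^{\omega-1/2}W_{1/2-a,i\lambda}(2t)\frac{dt}t
=\frac{\Gamma(\omega+i\lambda)\Gamma(\omega-i\lambda)}{\Gamma(\omega+a)}\,{}_2F_1\!\Big(\omega+i\lambda,\omega-i\lambda;\omega+a;\frac{1-r}2\Big), \tag{S.6}
$$
$$
\int_0^\infty(2b)^\omega K_{2i\lambda}(\sqrt{8b})\frac{db}b=\tfrac12\Gamma(\omega+i\lambda)\Gamma(\omega-i\lambda).
$$
The first integral is the first identity in (3.2). We also have
$$
\int_0^\infty(2b)^\omega\gamma_j(b/t)\frac{db}b=(2t)^\omega\frac{\Gamma(j+\omega)}{\Gamma(j)}. \tag{S.7}
$$
By (S.7), (S.6) at $r=1$ and the third integral, the two sides of the second identity have the same Mellin transform in $b$. Both are continuous, so they agree.

**Uniform bounds.** As a function of the logarithm of its argument, each of $\psi_\lambda$ and $\kappa_\lambda$ solves $g''=(V-\lambda^2)g$. The potentials are $V=t^2+(2a-1)t$ and $V=2b$, and both satisfy $V'\ge V>0$ in the logarithmic variable.

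By the standard asymptotics of $W$ and $K$, the solution $g$ tends to zero at $+\infty$. At $-\infty$ it is asymptotic, together with its derivative, to a cosine of amplitude one and frequency $\lambda$. The quantity $g'^2+(\lambda^2-V)g^2$ has derivative $-V'g^2\le0$, so it is at most $\lambda^2$. There are three regions.

* Where $V\le\lambda^2/2$, we get $|g|\le\sqrt2$.
* The interval where $\lambda^2/2\le V\le\lambda^2$ has length at most $\log2$, and on it $|g'|\le\lambda$.
* Where $V\ge\lambda^2$, the function $g^2$ is convex and tends to zero, so it decreases.

Thus $|g|\le2+\lambda$.

**Singular values.** The product formula for the gamma function gives
$$
-\log\mu(\lambda)=\frac12\sum_{l\ge0}\log\Big(1+\frac{\lambda^2}{(a+l)^2}\Big). \tag{S.8}
$$
Replacing the sum by an integral over $l\ge0$ gives $I_1(\lambda)$, since both functions vanish at zero and have derivative $\arctan(\lambda/a)$. The terms decrease in $l$. So (S.8) lies between $I_1(\lambda)$ and $I_1(\lambda)+\frac12\log(1+4\lambda^2)$. ∎

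### S.3 Proof of Lemma 3.3

Let $\omega=p+i\eta$ with $0<p\le2$, and put $q=(1-\rho)/2$. Define $\mathcal M(\omega)=\int_0^\infty(2b)^\omega A(b,\lambda)\,db/b$. Since $\psi_\lambda$ is bounded, Fubini's theorem applies, and (S.6) and (S.7) give
$$
\mathcal M(\omega)=\mu(\lambda)\cdot\frac{\Gamma(a)\Gamma(a+\frac12+\omega)}{\Gamma(a+\frac12)\Gamma(a+\omega)}\cdot\frac{\Gamma(\omega+i\lambda)\Gamma(\omega-i\lambda)}{2|\Gamma(2i\lambda)|}\cdot\sum_{j\ge0}e_j, \tag{S.9}
$$
where
$$
e_j=\prod_{l=0}^{j-1}\frac{q\{(\omega+l)^2+\lambda^2\}}{(l+1)(\omega+a+l)} .
$$
With $(p)_j$ denoting the rising factorial,
$$
|e_j|=\frac{(p)_j}{j!}\prod_{l=0}^{j-1}R(l+p,\eta),\qquad R(\ell,\eta)=\frac{q\,|(\ell+i\eta)^2+\lambda^2|}{\ell\,|\ell+a+i\eta|}.
$$

**Step 1: the exponent.** The function $R(\ell,0)=q(\ell+\lambda^2/\ell)/(\ell+a)$ decreases on $(0,\lambda]$ and is at most $2q<1$ for $\ell\ge\lambda$. Thus $\log^+R(\ell,0)$ is nonincreasing. It vanishes beyond the root of $R(\ell,0)=1$, which is
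$$
\ell^*=\frac{2q\lambda^2}{a+\sqrt{a^2+4q(1-q)\lambda^2}} .
$$
Let $S=\int_0^\infty\log^+R(\ell,0)\,d\ell$. Then $\partial S/\partial q=\ell^*/q$, and $S\to0$ as $q\to0$. Substituting $r=1-2q$ gives
$$
S=\int_\rho^1\frac{\lambda^2\,dr}{a+\sqrt{a^2+(1-r^2)\lambda^2}} .
$$
It follows that
$$
\frac{\partial S}{\partial\lambda}=\int_\rho^1\frac{\lambda\,dr}{\sqrt{a^2+(1-r^2)\lambda^2}}=I_1'(\lambda)-I_\rho'(\lambda).
$$
Therefore $S=I_1(\lambda)-I_\rho(\lambda)$.

**Step 2: the series for complex $\omega$.** Put $D=(|\eta|-\lambda)_+$. Then $\eta^2-2\lambda^2\le2D^2$. This is clear for $|\eta|\le\lambda$, and otherwise the difference between the two sides is $(|\eta|-2\lambda)^2$. Hence
$$
\begin{aligned}
|(\ell+i\eta)^2+\lambda^2|^2&=(\ell^2+\lambda^2)^2+\eta^2(\eta^2+2\ell^2-2\lambda^2)\\
&\le(\ell^2+\lambda^2)^2+4\eta^2\max(\ell,D)^2 .
\end{aligned}
$$
Divide by $\ell^2\{(\ell+a)^2+\eta^2\}$. A ratio of two sums is at most the larger termwise ratio, so
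$$
R(\ell,\eta)\le\max\big\{R(\ell,0),\ 2q\max(1,D/\ell)\big\}.
$$
In particular $R(\ell,\eta)\le1-\rho$ for $\ell\ge\lambda+D$. Comparing sums of nonincreasing functions with integrals also gives
$$
\sum_{l\ge0}\log^+R(l+p,\eta)\le\log(1+\lambda^2/p^2)+S+\log^+(D/p)+D .
$$
Since $(p)_j/j!\le j+1$, these two facts imply
$$
\sum_j|e_j|\le Cp^{-3}(1+\lambda+D)^Ce^{S+D}.
$$

**Step 3: the upper bound.** By Stirling's formula, the second factor in (S.9) has modulus at most $C(1+|\eta|)^{1/2}$, uniformly in $a\ge1/2$. For real $X$,
$$
|\Gamma(p+iX)|\le Cp^{-1}(1+|X|)^{3/2}e^{-\pi|X|/2}.
$$
Also $|\Gamma(2i\lambda)|^{-2}=2\lambda\sinh(2\pi\lambda)/\pi$ and $|\eta+\lambda|+|\eta-\lambda|=2\lambda+2D$. So the third factor has modulus at most $Cp^{-2}(1+\lambda+D)^Ce^{-\pi D}$. Using $\mu\le e^{-I_1}$ and Steps 1 and 2,
$$
|\mathcal M(p+i\eta)|\le Cp^{-5}(1+\lambda+D)^Ce^{-I_\rho(\lambda)-(\pi-1)D}.
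$$
Mellin inversion gives $A(b,\lambda)=(2\pi)^{-1}\int\mathcal M(\omega)(2b)^{-\omega}d\eta$. This formula and its derivative in $b$ prove part 1.

**Step 4: the lower bound.** Take $\omega=1$ and $\lambda\ge2$. All the $e_j$ are positive, and
$$
\max_je_j=\exp\sum_{l\ge1}\log^+R(l,0)\ge\exp\Big\{S-\int_0^1\log(1+\lambda^2/\ell^2)\,d\ell\Big\}\ge\frac{e^S}{C\lambda^2}.
$$
The second factor in (S.9) is at least one, and the third is bounded below by a positive constant. Lemma 3.2 then gives
$$
\int_0^\infty A(b,\lambda)\,db=\tfrac12\mathcal M(1)\ge\lambda^{-C_1}e^{-I_\rho(\lambda)}.
$$
By part 1 with $p=2$, the range $b>\lambda^{C_2}$ contributes at most half of this bound when $C_2$ is large. So some $b_0\le\lambda^{C_2}$ satisfies $A(b_0,\lambda)\ge\frac12\lambda^{-C_1-C_2}e^{-I_\rho(\lambda)}$.

We may take $b_0$ bounded below as well. By part 1 with $p=1/4$, the range $b<\lambda^{-C_2}$ contributes at most a further quarter of the bound when $C_2$ is large. Hence $b_0$ can be chosen in $[\lambda^{-C_2},\lambda^{C_2}]$, at the cost of a factor of two. The derivative bound in part 1 now proves part 2. ∎

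### S.4 Proofs of Theorems 3.4 and 4.1

**Theorem 3.4.** Fourier inversion of the normal density gives
$$
Q(z,w)=\frac1\pi\int\!\!\int_0^\infty\cos\{u(z-\xi)\}\,e^{-\rho t}\gamma_{a+1/2}(b/t)\,du\,dH, \tag{S.10}
$$
where $t=\zeta u^2/2$ and $b=wu^2/2$. By (3.1),
$$
e^{-\rho t}\gamma_{a+1/2}(b/t)=\frac2\pi\int_0^\infty A(b,\lambda)\psi_\lambda(t)\,d\lambda .
$$
This holds for every $t$, because Lemmas 3.2 and 3.3 make the integral uniformly convergent. The first identity in (3.2) gives
$$
T_G(z,u,\lambda)=\mu(\lambda)\int\cos\{u(z-\xi)\}\,\psi_\lambda(\zeta u^2/2)\,dH .
$$
In particular $|T_G|\le(2+\lambda)\mu(\lambda)$. Lemma 3.3, with $p=1/4$ for $b\le1$ and $p=2$ for $b>1$, gives
$$
\int_0^\infty|A(wu^2/2,\lambda)|\,du\le Cw^{-1/2}(1+\lambda)^Ce^{-I_\rho(\lambda)}. \tag{S.11}
$$
Fubini's theorem now yields (3.3). ∎

**Theorem 4.1, part 1.** By (S.11) and (S.2), the part of (3.3) with $\lambda>\Lambda$ is $\lesssim w^{-1/2}\varepsilon_n$. This bounds the bias of $\hat Q$.

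The function $I_1-I_\rho$ is increasing. So $\hat Q$ is an average of $n$ independent terms, each of absolute value
$$
\lesssim w^{-1/2}e^{I_1(\Lambda)-I_\rho(\Lambda)}=w^{-1/2}\sqrt n\,\varepsilon_n. \tag{S.12}
$$
Thus $\mathbb E|\hat Q-Q|\lesssim w^{-1/2}\varepsilon_n$. Since $w\ge v\ge s^2/2$ and $t_k$ integrates to one, $s\,\mathbb E\|\hat J-J\|_1\lesssim\varepsilon_n$.

Changing one observation changes $s\|\hat J-J\|_1$ by $\lesssim n^{-1/2}\varepsilon_n$. The bounded differences inequality gives the high-probability statement. Finally,
$$
2F\,d_{\rm TV}(\hat\pi,\pi_G)\le\Big|F-\int\hat J_+\Big|+\|\hat J_+-J\|_1\le2\|\hat J-J\|_1, \tag{S.13}
$$
and $sF=s^3f_G$.

**Part 3.** Apply the same tail bound to $G$ and $G'$. By (S.12), the parts of (3.3) with $\lambda\le\Lambda$ differ by $\lesssim w^{-1/2}\sqrt n\,\varepsilon_n\|f_{G'}-f_G\|_1$. Conclude as in (S.13).

**Part 2.** The measure $t_k(y)\,dy\,dx\,dv/v$ pushes forward to $dz\,dw/w$. Indeed, under $t_k$ the law of $(y-x)/s$ is fixed. Given its value, $w$ is a constant multiple of $v$ and $z$ is a translate of $x$. By (S.13), it therefore suffices to bound $\mathbb E\iint|\tilde Q-Q|\,dz\,dw/w$. There are three contributions.

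First, the integral of $Q$ outside $\mathcal B$ equals $\mathbb P\{(z,w)\notin\mathcal B\}$. Except with probability $M/n$, we have $|\xi|+\sigma+1/\sigma\le L$. Normal and gamma tail bounds then show that this contribution is $\lesssim1/n$.

Second, the frequencies $u>L^2$ in (S.10) contribute over $\mathcal B$ at most
$$
CL^2\int\sigma^{-1}e^{-\rho\sigma^2L^4/2}\,dH\le CL^3\big(e^{-\rho L^2/2}+M/n\big),
$$
where we split the integral at $\sigma=1/L$.

Third, consider $u\le L^2$ and $w\ge n^{-3}$. Lemma 3.3 with $p=1/L$ replaces (S.11) by
$$
\int_0^{L^2}|A(wu^2/2,\lambda)|\,du\le CL^7(1+\lambda)^Ce^{-I_\rho(\lambda)} .
$$
The argument of part 1 bounds the remaining expected error by $\lesssim\varepsilon_n$ at every point of $\mathcal B$. The measure of $\mathcal B$ is $12L^3$. ∎

### S.5 Proof of Theorem 2.1

Theorem 4.1 gives the upper bounds. It suffices to prove the lower bounds for Kolmogorov distance.

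**Step 1: a conjugate prior.** Let $1/L\le\nu\le\nu_0$, where $\nu_0\le1/2$ is a small constant, and put $m=\lceil\nu L\rceil$. The constants in Steps 1–4 are uniform in $\nu$. Define $H_0$ by
$$
m/\zeta\sim{\rm Gamma}(m,1),\qquad\xi\mid\zeta\sim N(0,\zeta/\nu).
$$
Put
$$
r=\frac1{1+\nu},\qquad a^*=a+m+\frac12,\qquad\rho^*=\frac{\rho(1+\nu)}{1+\nu\rho}\in[\rho,\ \rho+\nu(1-\rho)].
$$
Given $(x,v)$, the posterior is
$$
\xi\mid\zeta\sim N(rx,r\zeta),\qquad\bar v/\zeta\sim{\rm Gamma}(a^*,1),\qquad\bar v=m+v+\nu rx^2/2 .
$$
Given $(x,v,y)$, by (S.5), it is
$$
\xi\mid\zeta\sim N\Big(\frac z{1+\nu\rho},\ \rho^*r\zeta\Big),\qquad\bar w/\zeta\sim{\rm Gamma}(a^*+\tfrac12,1),\qquad\bar w=m+w+\frac{\nu z^2}{2(1+\nu\rho)} .
$$
Let a star on $\psi$, $\mu$ or $A$ indicate the parameters $(a^*,\rho^*)$. For a frequency $u$ to be chosen, set
$$
g(\xi,\zeta)=\cos(u\xi)\,\psi^*_\Lambda(r\zeta u^2/2).
$$
The second identity in (3.2) and the definition of $A$ give
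$$
\mathbb E_0(g\mid x,v)=\cos(urx)\,\mu^*(\Lambda)\,\kappa_\Lambda(r\bar vu^2/2), \tag{S.14}
$$
$$
\mathbb E_0(g\mid x,v,y)=\cos\Big(\frac{uz}{1+\nu\rho}\Big)A^*(r\bar wu^2/2,\Lambda). \tag{S.15}
$$

**Step 2: an indistinguishable alternative.** By (S.8), $\mu$ increases with $a$. Using $a^*\le a+m+1$ and (S.1),
$$
\frac{\mu^*(\Lambda)}{\mu(\Lambda)}\le\prod_{l=0}^m\Big(1+\frac\Lambda{a+l}\Big)\le\frac{(3L)^{m+1}}{(m+1)!}\le B:=(9/\nu)^{3\nu L}.
$$
Since $\mu(\Lambda)\le n^{-1/2}$, both (S.14) and $\mathbb E_0g$ have absolute value at most $(2+\Lambda)Bn^{-1/2}$. Define
$$
dH_1=\Big\{1+\frac{g-\mathbb E_0g}{8(2+\Lambda)B}\Big\}\,dH_0 .
$$
This is a probability measure, with density ratio in $[3/4,5/4]$. The marginals satisfy $|F_1/F_0-1|\le n^{-1/2}/4$ everywhere. The two laws of $\mathcal D$ thus have $\chi^2$ divergence at most $e^{1/16}-1$, and total variation distance at most $1/4$.

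**Step 3: separation of the targets.** Take $b_0$ from Lemma 3.3, applied to $A^*$ at $\lambda=\Lambda$. Choose $u$ so that $r(m+a)u^2/2=b_0$. Then $u\lesssim1$. Consider the box
$$
|x|\le h,\qquad|v-a|\le h,\qquad|y|\le h,
$$
where $h=(kL)^{-C_3}$ and $C_3$ is large. On this box $|z|\le h$ and $\bar w=m+a+O(h)$. So the cosine in (S.15) is at least $1/2$, and part 2 of Lemma 3.3 applies. The function $I_{\rho^*}$ decreases when $a$ increases. Together with (S.3), this gives
$$
\mathbb E_0(g\mid x,v,y)\gtrsim e^{-C\nu L}\varepsilon_n .
$$

On the box we also have $F_0\lesssim1$ by (S.4), and $J_0\gtrsim1$. For the latter, restrict the integral defining $Q$ to $|\log\zeta|\le h$. By (S.4), this event has probability at least $h/C$, and on it $\gamma_{a+1/2}(w/\zeta)\ge1/C$. Integrating out $\xi$ leaves $\varphi_{(\rho+1/\nu)\zeta}(z)\ge\sqrt\nu/C$. Finally, $t_k(y)\ge1/C$.

Define
$$
\Delta(x,v)=\int_{-h}^h(J_1-J_0)\,dy-|F_1-F_0| .
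$$
We have $J_1-J_0=J_0\{\mathbb E_0(g\mid x,v,y)-\mathbb E_0g\}/\{8(2+\Lambda)B\}$. Hence, for $|x|\le h$ and $|v-a|\le h$,
$$
\Delta(x,v)\ge(kL)^{-C}B^{-C}\varepsilon_n-(kL)^Cn^{-1/2}.
$$
Now $\varepsilon_n\ge n^{-\rho/2}$, $\ kL=n^{o(1)}$ and $B=n^{3\nu\log(9/\nu)}$. For small $\nu_0$ the second term is negligible, and
$$
\Delta(x,v)\gtrsim B^{-C}\varepsilon_n. \tag{S.16}
$$

**Step 4: the pointwise risk.** Let $\hat\pi$ be any probability distribution, and put $P=\hat\pi([-h,h])$. Then
$$
2\sum_{j=0}^1F_j\,d(\hat\pi,\pi_j)\ge\sum_{j=0}^1\Big|F_jP-\int_{-h}^hJ_j\,dy\Big|\ge\Delta .
$$
Integrate against the minimum of the two densities of $\mathcal D$. Whenever their total variation distance is at most $1/2$, every estimator satisfies
$$
\sum_{j=0}^1F_j\,\mathbb E_j\,d(\hat\pi,\pi_j)\ge\Delta/4. \tag{S.17}
$$
Take $\nu=1/L$, so that $B=(9L)^3$. Then (S.16) and (S.17) prove part 1 at $x=0$, $s^2=1/(1+c)$. Invariance extends it to every point.

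**Step 5: the average risk.** Now hold $\nu$ fixed. Since $m\ge\nu L$, Chernoff's bound gives a constant $K'=K'(\nu)$ such that the event $\mathcal E=\{1/K'\le\zeta\le K'\}$ satisfies $H_j(\mathcal E^c)=O(n^{-2})$ for $j=0,1$.

Let $H_*$ be the point mass at $\xi=0$, $\sigma=1$, and put
$$
\tilde H_j=\beta\,H_j|_{\mathcal E}+\{1-\beta H_j(\mathcal E)\}H_* .
$$
The integral of $\exp(|\xi|+\sigma+1/\sigma)$ against $H_j|_{\mathcal E}$ is bounded uniformly in $n$, and $M>e^2$. So for a small constant $\beta>0$, both priors lie in $\mathcal G_c(M)$. Under both, $\sigma$ lies in a fixed compact subinterval of $(0,\infty)$.

Each $\tilde H_j$ is within $O(n^{-2})$ in total variation of $\beta H_j+(1-\beta)H_*$. Mixing with a common distribution cannot increase the distance between the sample laws. That distance is therefore at most $1/4+O(1/n)$.

Mixing multiplies $\Delta$ by $\beta$, and truncation changes its integral by $O(n^{-2})$. Integrate (S.17) over $|x|\le h$, $|v-a|\le h$ with respect to $dx\,dv/v$. By (S.16), the larger of the two average risks is at least
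$$
n^{-C\nu\log(9/\nu)-o(1)}\,\varepsilon_n .
$$
Since $\nu$ can be arbitrarily small, parts 2 and 3 follow. ∎

### S.6 Proof of Theorem 2.2

**Lower bound.** Repeat Steps 1–4 with $\zeta\equiv1$, $\nu=1/L$, $B=1$ and $g=\cos(u\xi)$, where $ru^2=L$. The expressions (S.14) and (S.15) become
$$
n^{-1/2}\cos(urx)\qquad\text{and}\qquad n^{-\rho^*/2}\cos\{uz/(1+\nu\rho)\}.
$$
Since $n^{-\rho^*/2}\ge e^{-1/2}n^{-\rho/2}$, the same argument gives the bound.

**Upper bound.** Put
$$
\chi(u)=\mathbb Ee^{iu\xi},\qquad\beta(u)=\mathbb Ee^{-\zeta u^2/2},\qquad g_u(\zeta)=e^{-\rho\zeta u^2/2}\gamma_{a+1/2}(w/\zeta),\qquad q(u)=\mathbb Eg_u(\zeta).
$$
Under independence, (S.10) becomes
$$
Q(z,w)=\frac1\pi\int_0^\infty\operatorname{Re}\{e^{-iuz}\chi(u)\}\,q(u)\,du. \tag{S.18}
$$

We estimate $\chi$ by a ratio, as is usual with replicated data (Delaigle, Hall and Meister, 2008). We have $\mathbb Ee^{iux_1}=\chi\beta$. We also have $\mathbb E\cos(u\sqrt{2v_1}\,\Omega)=\beta$, where $\Omega$ is the first coordinate of an independent uniform unit vector in $\mathbb R^k$.

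Let $\hat\chi$ be the ratio of the two corresponding sample means, projected onto the unit disc, with $\hat\chi=0$ if the denominator vanishes. Let $Z$ be the sum of the absolute errors of these means, so that $\mathbb EZ\le2n^{-1/2}$. Considering separately $Z\le\beta/2$ and $Z>\beta/2$ gives
$$
|\hat\chi-\chi|\le\min(2,\,4Z/\beta)\le4(Z/\beta)^\rho .
$$
Jensen's inequality and (S.4) give $q\le C\sqrt k\,\beta^\rho$. Hence $q\,\mathbb E|\hat\chi-\chi|\lesssim n^{-\rho/2}$.

To estimate $q$, let $\tilde g_u(\eta)=\int_0^\infty g_u(\zeta)\zeta^{-i\eta}\,d\zeta/\zeta$. Rotate the ray of integration to $\arg\zeta=-\vartheta\operatorname{sign}\eta$, where $\vartheta=\arctan(|\eta|/a)$. Since $I_1(|\eta|)=|\eta|\vartheta+a\log\cos\vartheta$,
$$
|\tilde g_u(\eta)|\le e^{-|\eta|\vartheta}(\cos\vartheta)^{-a-1/2}\le(1+2|\eta|)^{1/2}e^{-I_1(|\eta|)} .
$$
We have $\mathbb Ev_1^{i\eta}=\mathbb E\zeta^{i\eta}\,\Gamma(a+i\eta)/\Gamma(a)$, so we set
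$$
\hat q(u)=\frac1{2\pi}\int_{-\Lambda}^\Lambda\tilde g_u(\eta)\,\frac{\Gamma(a)}{\Gamma(a+i\eta)}\,\frac1n\sum_{j=1}^nv_j^{i\eta}\,d\eta .
$$
Mellin inversion and (S.2) bound its bias, and Lemma 3.2 bounds its summands. Together they give $\mathbb E|\hat q-q|\lesssim n^{-1/2}$, uniformly in $u$ and $w$.

Finally, the identity $\gamma_j(t)=2^je^{-t/2}\gamma_j(t/2)$ implies $q(u)\le C\sqrt k\,2^ke^{-u\sqrt{\rho w}}$. Substitute $\hat\chi$ and $\hat q$ into (S.18), and stop the integral at $u=(k+L)/\sqrt{\rho w}$. The resulting estimate of $Q$ has expected error $\lesssim w^{-1/2}n^{-\rho/2}$. Multiplying by $t_k$ and applying (S.13) completes the proof. ∎
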